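# Sharp Bounds on the Price of Information in Linear-Quadratic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *price of information* (PoI) of a differential game is the ratio of its open-loop Nash cost to its worst feedback Nash cost. For scalar infinite-horizon linear-quadratic games with linear stationary feedback and zero drift, Başar and Zhu placed it between $\sqrt2/2$ and $\sqrt2$ in a large population regime. Here, we treat any number of players $N$. For nonpositive drift, the best upper bound is $\kappa_0\approx1.0163$, and the best lower bound for $N\ge3$ is $\sqrt{(N-1)/(2N-3)}$. For arbitrary drift, using the open-loop equilibrium that has a feedback synthesis, the best upper bound is $\kappa_1\approx3.0016$. We also treat vector states, with input matrices proportional to the identity and costs averaged over an isotropic initial state. The lower bound $\sqrt2/2$ holds in every dimension if the drift is a nonpositive multiple of the identity, and $\sqrt2/4$ holds if it is symmetric and negative semidefinite. No finite upper bound holds in dimension two.

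## 1 Introduction

In a nonzero-sum game, better information need not lead to lower equilibrium costs. This was observed for static stochastic games in [2], and it also occurs in differential games (DGs), where open-loop (OL) and state-feedback (FB) information generally lead to different Nash equilibria (NE) [3]. One mechanism is free riding: a player who knows that the others will react to the state has a reason to leave the work to them [13].

To measure this effect, Başar and Zhu [4, 15] introduced the *price of information* (PoI), the ratio of the weighted equilibrium costs under two information structures. They studied scalar linear-quadratic (LQ) DGs with zero drift, and found that the PoI between OL and FB play lies in $[\sqrt2/2,\sqrt2]$ [4, Theorem 8]. Their argument replaces the FB NE by an approximation that is valid when the population is large and no player is dominant. They proposed non-scalar games as a direction for further work.

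The equilibria themselves are well understood. Engwerda has described the OL NE and their possible non-uniqueness [9, 11], as well as the FB NE of scalar games [10, 12]. Scalar discrete-time games are treated in [6, 14]. The distance between OL and FB equilibria has been estimated for LQ dynamic games in [7], and for monotone stochastic games with many players in [8]. Those estimates depend on the data of the game. To our knowledge, the universal constants of [4] have not been improved.

In this paper, we first find the best constants for the scalar model of [4], without any approximation. For nonpositive drift and each $N\ge3$, the infimum of the PoI is $\sqrt{(N-1)/(2N-3)}$ and its supremum is $\kappa_0\approx1.0163$. Thus giving up feedback raises the cost by less than $1.64\%$, where the earlier bound allowed $41\%$. For positive drift there can be $2^N-1$ FB NE and there is a continuum of OL NE, of which we select the one computed in [4]. The supremum of the PoI over all drifts and all $N$ is then $\kappa_1\approx3.0016$. The proof merges the opponents of each player into one, and then averages over $N$ suitably chosen equilibria. We also locate the drift threshold beyond which no positive lower bound exists.

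We next allow a vector state and arbitrary positive definite state weights, which need not commute. We assume that the input matrices are multiples of the identity, and we average costs over an isotropic initial state. If the drift is a nonpositive multiple of the identity, the bound $\sqrt2/2$ holds for every dimension and every $N$. For a general symmetric negative semidefinite drift we obtain $\sqrt2/4$. In any fixed dimension this improves to $1/2$ in the large population limit, and $1/2$ is best possible. The upper bound, on the other hand, fails in dimension two for every $N$.

Section 2 formulates the problem. Sections 3 and 4 treat the FB and OL games, and Section 5 proves the bounds on the PoI. Section 6 gives applications and the two-dimensional examples, and Section 7 concludes.

## 2 General Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$, be the set of players. The state $x$ and the controls $u_i$ take values in $\mathbb R^n$, and

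$$\dot x=Ax+\sum_{i=1}^N b_iu_i,\quad x(0)=x_0,\qquad L_i=\int_0^\infty\big(x^TQ_ix+r_i|u_i|^2\big)\,dt. \tag{1}$$

Here $A$ is symmetric, $Q_i\succ0$, and $b_i\ne0$, $r_i>0$ are scalars. We assume throughout that **either $n=1$ or $A\preceq0$**. The case $n=1$ is the model of [4].

The initial state is known to all players and is drawn with $\mathbb E\,x_0x_0^T=I$. We write $J_i=\mathbb E L_i$. For $n=1$, the ratios below are the same as for any fixed $x_0\neq0$.

As in [4], an *FB NE* is a stabilizing profile of linear stationary policies $u_i=-K_ix$ that is an NE for every $x_0$. An *OL NE* is an NE in square-integrable functions of time, with finite costs. It has a *feedback synthesis* if $u_i(t)=-P_ix(t)$ along the equilibrium path, for constant matrices $P_i$. Section 4 shows that exactly one OL NE has this property, and that it is the only OL NE when $A\preceq0$. We denote its costs by $J_i^{OL}$.

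**Definition 1 (Price of Information, after [4]).** For positive weights $\mu_i$ with sum one,

$$\chi=\sum_i\mu_iJ_i^{OL}\Big/\max_{\text{FB NE}}\ \sum_i\mu_iJ_i^{FB}. \tag{2}$$

Put $s_i=b_i^2/r_i$. Take $b_iu_i$ as the control and multiply $L_i$ by $s_i$. This replaces $(b_i,r_i,Q_i)$ by $(1,1,s_iQ_i)$, and the weights by weights proportional to $\mu_i/s_i$. We may therefore assume $b_i=r_i=1$. We set

$$\bar Q=\sum_iQ_i,\qquad \Omega=(A^2+\bar Q)^{1/2}.$$

For $n=1$ we write $a,\sigma_i,\bar\sigma,\omega$ for $A,Q_i,\bar Q,\Omega$. We use freely that, on positive definite matrices, the square root preserves and the inverse reverses the orders $\preceq$ and $\prec$ [5, Ch. V].

## 3 LQ Feedback Differential Games

### 3.1 Game Model

We begin with the standard characterization of the equilibria.

**Theorem 1 (Feedback NE, [11, Ch. 8]).** *The policies $u_i=-K_ix$ form an FB NE if and only if the $K_i$ are symmetric and, with $K=\sum_jK_j$,*

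$$\Lambda:=K-A\succ0,\qquad \Lambda K_i+K_i\Lambda-K_i^2=Q_i,\quad i\in\mathcal N. \tag{3}$$

*In that case $L_i=x_0^TK_ix_0$. Hence $K_i\succ0$ and $J_i^{FB}=\operatorname{tr}K_i$.*

**Lemma 1.** *Every FB NE satisfies*

$$\Omega^2=\Lambda^2+K^2-\sum_jK_j^2. \tag{4}$$

*The set of FB NE is compact, and it is nonempty if $A\preceq0$.*

*Proof.* Summing (3) and adding $A^2=(K-\Lambda)^2$ gives (4). Since $\operatorname{tr}K_jK_k\ge0$, we get $\operatorname{tr}\Lambda^2\le\operatorname{tr}\Omega^2$. Also $0\prec K_i\preceq\Lambda+A$, and $\Lambda^2=Q_1+(\Lambda-K_1)^2\succeq Q_1$. Compactness follows.

Let $A\preceq0$. On the compact convex set of tuples with $0\preceq K_i\preceq\|Q_i\|^{1/2}I$, define

$$E_i=\sum_{j\ne i}K_j-A\succeq0,\qquad F_i=(E_i^2+Q_i)^{1/2}-E_i\succeq0.$$

Then $F_i^2+E_iF_i+F_iE_i=Q_i$. Testing this on a top eigenvector of $F_i$ gives $\|F_i\|^2\le\|Q_i\|$. By Brouwer's theorem, the map $(K_i)\mapsto(F_i)$ has a fixed point. There $\Lambda=(E_i^2+Q_i)^{1/2}\succ0$, and (3) holds. ∎

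### 3.2 Reduction to Two Players

In the rest of this section $n=1$ and $a$ is arbitrary. Write $p_i=K_i=J_i^{FB}$ and $\lambda=\Lambda$. The FB NE are the positive solutions of

$$p_i+\sigma_i/p_i=2\lambda,\qquad \lambda=\sum_jp_j-a, \tag{5}$$

and (4) becomes

$$\omega^2=\lambda^2+2\sum_{j<k}p_jp_k. \tag{6}$$

For $0<\sigma\le\bar\sigma$ and $p>0$, define

$$G_\sigma(p)=\Big(p+\frac\sigma p\Big)^2-4\big[(a-p)^2+\bar\sigma-\sigma\big]=\frac{\sigma^2}{p^2}+6\sigma-3p^2+8ap-4\omega^2. \tag{7}$$

This function tends to $+\infty$ at $0$ and to $-\infty$ at $\infty$. Let $p_i^-$ and $p_i^+$ be the smallest and largest positive zeros of $G_{\sigma_i}$. They do not change if the opponents of Player $i$ are merged into one player with state weight $\bar\sigma-\sigma_i$. The next proof uses the description of equilibria by branches of square roots, as in [10, 12].

**Lemma 2 (Merging).** *Fix $i\in\mathcal N$.*

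*(i) Every FB NE satisfies $G_{\sigma_i}(p_i)\le0$, with equality if $N=2$. In particular, $p_i\ge p_i^-$.*

*(ii) If $G_{\sigma_i}(p)\ge0$, there is an FB NE with $p_i\ge p$. In particular, there is one with $p_i\ge p_i^+$.*

*Proof.* (i) The numbers $p_j$, $j\ne i$, solve (5) for $N-1$ players with drift $a-p_i$ and the same $\lambda$. Identity (6) for that system gives

$$\lambda^2\le(a-p_i)^2+\bar\sigma-\sigma_i, \tag{8}$$

with equality if $N=2$. Now substitute $2\lambda=p_i+\sigma_i/p_i$.

(ii) Choose $m\ne i$ with $\sigma_m=\max_{j\ne i}\sigma_j$. For $t>0$, set

$$p_m=t,\quad \lambda=\tfrac12(t+\sigma_m/t),\quad p_j=\lambda-\sqrt{\lambda^2-\sigma_j}\ \ (j\ne i,m),\quad p_i=a+\lambda-\sum_{j\ne i}p_j.$$

These functions are continuous in $t$. They satisfy all the equations in (5) except possibly that of Player $i$, so (8) holds.

As $t\to0$, we have $\lambda\to\infty$ and $p_i=\lambda+a+o(1)$. As $t\to\infty$, we have $p_i\to-\infty$. Let $t_0$ be the first $t$ with $p_i=p$. Then $p_i\ge p$ on $(0,t_0]$. The function $p_i+\sigma_i/p_i-2\lambda$ tends to $-\infty$ as $t\to0$. It is nonnegative at $t_0$, by (8) and $G_{\sigma_i}(p)\ge0$. It therefore has a zero in $(0,t_0]$, which is the required FB NE. ∎

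### 3.3 Price of Anarchy (PoA)

The PoA is the ratio of the worst weighted FB NE cost to the least weighted cost under full cooperation. For weights proportional to $s_i$, which become equal weights in our normalization, [4, Theorem 5] bounds it through the spectral radius of a $2^N\times2^N$ matrix. Lemma 2 gives its worst case in closed form.

**Corollary 1.** *For these weights, the supremum of the PoA over scalar games with given $N$, $a$ and $\bar\sigma$ is $N(a+\omega)/(a+\sqrt{a^2+N\bar\sigma})$. For $a=0$ it is $\sqrt N$.*

*Proof.* The least value of $\sum_iJ_i$ is the positive root $k$ of $2ak+\bar\sigma-Nk^2=0$. By (6), every FB NE has $\sum_ip_i=a+\lambda\le a+\omega$. Conversely, let $\max(a,0)<p<a+\omega$. Then $G_{\bar\sigma}(p)>0$, so Lemma 2(ii) gives an FB NE with $p_1\ge p$ once $\sigma_1$ is close to $\bar\sigma$. ∎

## 4 Open-Loop LQ Differential Games

The following result is of a known type [9, 11]. We include the proof because the distinction between its two cases matters for the PoI.

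**Theorem 2 (Open-Loop NE).** *Let $P_i$ solve $P_i\Omega-AP_i=Q_i$. Then $x=e^{-\Omega t}x_0$, $u_i=-P_ix$ is an OL NE, with*

$$J_i^{OL}=\tfrac12\operatorname{tr}\big[\Omega^{-1}(Q_i+P_i^TP_i)\big]. \tag{9}$$

*If $A\preceq0$, it is the only OL NE. If $n=1$ and $a>0$, the OL NE are exactly $u_i=-P_ix+c_ie^{-at}$ with $\sum_ic_i=0$, and only $c=0$ has a feedback synthesis.*

*Proof.* The matrices $\Omega$ and $A$ have no common eigenvalue. Hence $P_i$ exists and is unique, and uniqueness also gives $\sum_iP_i=\Omega+A$.

A finite-cost deviation of Player $i$ changes $(x,u_i)$ by $(\xi,\dot\xi-A\xi)$, where $\xi(0)=0$ and $\xi,\dot\xi\in L^2$. By convexity, a finite-cost profile is an NE if and only if

$$\int_0^\infty\big(x^TQ_i\xi+u_i^T(\dot\xi-A\xi)\big)\,dt=0$$

for all such $\xi$ and all $i$. This is equivalent to $\dot u_i=Q_ix-Au_i$ for all $i$.

Summing these equations gives $\ddot x=\Omega^2x$, so $x\in L^2$ forces $x=e^{-\Omega t}x_0$. In terms of $z_i=u_i+P_ix$, the remaining conditions are $\dot z_i=-Az_i$, $z_i\in L^2$ and $\sum_iz_i=0$. This yields both descriptions; the last assertion uses $a\ne\omega$. Integrating the running cost gives (9). ∎

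For $n=1$, formula (9) reads

$$J_i^{OL}=W(\sigma_i),\qquad W(\sigma):=\frac{\sigma}{2\omega}\Big(1+\frac{\sigma}{(\omega-a)^2}\Big), \tag{10}$$

which is the OL cost used in [4]. When $a>0$, the other OL NE have arbitrarily large costs. A selection, as in Definition 1, is then necessary for the PoI to be finite.

## 5 Price of Information (PoI)

### 5.1 Scalar Games with Nonpositive Drift

Cost ratios do not change if $a,p_j,\lambda,\omega$ are multiplied by $c>0$ and the $\sigma_j$ by $c^2$. So we may scale a given FB NE to have $\lambda=1$. With $p=p_i$ and $e=\sum_{j\ne i}p_j$, we then have $a=p+e-1$, $\sigma_i=p(2-p)$, and

$$R_i:=\frac{J_i^{OL}}{J_i^{FB}}=\frac{2-p}{2\omega}\Big(1+\frac{p(2-p)}{(\omega-a)^2}\Big). \tag{11}$$

For $0<p<2$ and $0\le e\le2$, let $R(p,e)$ be the right side of (11) at the two-player value $\omega=\sqrt{1+2pe}$. It is well defined, because then $\omega^2-a^2=p(2-p)+e(2-e)>0$. We have $R(p,0)=1$. For $p<1$ we have $R(p,1-p)=g(p)$, where

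$$g(p)=\frac{(2-p)(1+4p-3p^2)}{2(1+2p-2p^2)^{3/2}}.$$

The derivative $g'$ has the sign of $1-15p+27p^2-11p^3$. This cubic has one root in each of $(0,\frac12)$, $(\frac12,1)$ and $(1,2)$. Let $p_0\approx0.0770$ be the first. Since $g(0)=g(1)=1$,

$$\kappa_0:=\max_{[0,1]}g=g(p_0)\approx1.0163.$$

**Lemma 3.** *For fixed $p$, the maximum of $R(p,\cdot)$ on a closed subinterval of $[0,2]$ is attained at an endpoint.*

*Proof.* Use $\omega=\sqrt{1+2pe}$ as the variable. The function $\omega-a=\omega+1-p-(\omega^2-1)/(2p)$ is positive and concave. Hence $\omega^{-1}(\omega-a)^{-2}$ is log-convex, and $R$ is convex in $\omega$. ∎

**Theorem 3.** *Let $n=1$ and $a\le0$. Put $\ell_N=\sqrt{(N-1)/(2N-3)}$ for $N\ge3$, and $\ell_2=\sqrt{2/3}$. Then $\ell_N<R_i\le\kappa_0$ for every player. Hence, for all weights,*

$$\frac{\sqrt2}{2}<\ell_N<\chi\le\kappa_0.$$

*Already for $a=0$, the constant $\kappa_0$ is best possible for each $N\ge2$, and $\ell_N$ is best possible for each $N\ge3$.*

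*Proof.* Scale so that $\lambda=1$. Then $p+e\le1$.

*Upper bound.* By (6), $\omega\ge\sqrt{1+2pe}$. For fixed $p$ and $a$, expression (11) decreases in $\omega$. Lemma 3 on $[0,1-p]$ therefore gives

$$R_i\le R(p,e)\le\max\{1,g(p)\}\le\kappa_0.$$

*Lower bound.* Let $\beta=(N-2)/(N-1)$. By (6) and the Cauchy–Schwarz inequality,

$$\omega^2\le1+2pe+\beta e^2,\qquad \omega^2\le2-1/N. \tag{12}$$

Thus $\gamma:=1+e-\omega>0$. With $d=\omega-a$ we have $2-p=d+\gamma$, so $d<2$, and

$$\omega R_i=1+\frac p2\Big[\Big(1+\frac\gamma d\Big)^2-1\Big]>1+\frac{p\gamma}2.$$

For $N=2$ this gives $R_i>1/\omega\ge\ell_2$.

For $N\ge3$ we have $\ell_N^{-2}=1+\beta$, so it suffices to prove $\omega^2\le(1+\beta)(1+p\gamma)$. By (12) and $1-e\ge p$,

$$\omega^2-1-\beta\le2pe-\beta(1-e^2)\le p\,[2e-\beta(1+e)].$$

The last bracket is at most $(1+\beta)\gamma$ exactly when

$$(1+\beta)\omega\le1+2\beta+(2\beta-1)e.$$

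Since $\beta\ge\frac12$, this holds if $\omega\le(3N-5)/(2N-3)$. That inequality follows from $\omega^2\le2-1/N$: use $\frac53<\frac{16}9$ for $N=3$, $\frac74<\frac{49}{25}$ for $N=4$, and $2<\frac{100}{49}$ for $N\ge5$.

*Sharpness.* Any positive vector $(p_j)$ with sum one is an FB NE of the game with $a=0$ and $\sigma_j=p_j(2-p_j)$. It is the only one. Indeed, $\sum_jp_j=\lambda$ forces $p_j=\lambda-\sqrt{\lambda^2-\sigma_j}$, which decreases in $\lambda$.

By (6) and (11), $R_1$ extends continuously to the closed simplex. It equals $\kappa_0$ at $(p_0,1-p_0,0,\dots,0)$. For $N\ge3$ it equals $\ell_N$ at $(0,\frac1{N-1},\dots,\frac1{N-1})$. Finally, $\chi\to R_1$ as $\mu_1\to1$. ∎

In the regime studied in [4], we get an explicit error bound.

**Corollary 2.** *If $n=1$, $a=0$ and $\delta=\max_i\sigma_i/\bar\sigma$, then*

$$\frac{\sqrt2}2<\chi\le\frac{\sqrt2}2\cdot\frac{1+\delta}{\sqrt{1-\delta}}.$$

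*Proof.* With $\lambda=1$ we have $\bar\sigma=\omega^2=2-\sum_jp_j^2$, and so $p_j\le\sigma_j\le2\delta$. Hence $\omega^2\ge2-2\delta$. By (11), $R_i\le(1+\delta)/\omega$. ∎

### 5.2 Scalar Games with Arbitrary Drift

For $a>0$, different players may have to be compared with different FB NE. The relevant constant is $\kappa_1:=\max_{[0,1]}h$, where

$$h(\alpha)=\frac{\alpha-1+2\sqrt{1+\alpha+\alpha^2}}{2\sqrt3}\left(1+\frac{1-\alpha^2}{\big(\sqrt3-1-\frac{\alpha^2}{1+\alpha}\big)^2}\right).$$

Numerical maximization gives $\kappa_1\approx3.0016$. The proofs use only $h(0)<1$, $h(1)=1$ and $h(0.825)>3$.

**Lemma 4.** *Let $a>0$ and $0<\sigma\le\bar\sigma$. Then $G_\sigma$ has one or three positive zeros, counted with multiplicity.*

*(i) If it has three, the largest one, $p^+$, satisfies $W(\sigma)\le(1+\sqrt3)\,(\sigma/\bar\sigma)\,p^+$.*

*(ii) If it has one, $p^-$, and $\sigma<\bar\sigma$, then $W(\sigma)\le\kappa_1p^-$.*

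*Proof.* Write $G=G_\sigma$, and consider the quartic

$$\Phi(y)=y^2G(\sigma/y)=y^4+(6\sigma-4\omega^2)y^2+8a\sigma y-3\sigma^2.$$

By Descartes' rule of signs, $\Phi$ has exactly one negative root, counted with multiplicity. So it has either three positive roots, or one positive root and a nonreal conjugate pair. We also note from (7) that, if $G'(c)=0$ and $z=\sigma/c$, then

$$4ac=3c^2+z^2,\qquad G(c)=3(c+z)^2-4\omega^2. \tag{13}$$

(i) By Rolle's theorem, $G'$ has two zeros $c'\le c$, counted with multiplicity, with $c$ between the two largest zeros of $G$. Thus $c\le p^+$ and $G(c)\ge0$. Since $G''$ vanishes only at $\sqrt\sigma$, we have $c\ge\sqrt\sigma$, that is, $z\le c$. Now (13) gives $a\le c$ and $\omega\le\sqrt3\,c$. Using $\sigma\le\bar\sigma=(\omega-a)(\omega+a)$ in (10), we obtain

$$W(\sigma)\le\frac\sigma{\omega-a}=\frac\sigma{\bar\sigma}(\omega+a)\le(1+\sqrt3)\frac\sigma{\bar\sigma}\,p^+.$$

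(ii) By Lemma 2, the two-player game with state weights $\sigma$ and $\bar\sigma-\sigma$ has an FB NE with $p_1=p^-$. After scaling, $W(\sigma)/p^-=R(p,e_0)$, where $p,e_0\in(0,2)$ and $p+e_0>1$.

Keep $p$ fixed. To each $e\in[0,2]$ attach the data

$$\sigma=p(2-p),\qquad a=p+e-1,\qquad \omega^2=1+2pe,\qquad\bar\sigma=\omega^2-a^2\ge\sigma.$$

For all these data, $G(p)=0$. Let $\mathcal I\subset(0,2)$ be the largest open interval containing $e_0$ on which $a>0$ and $\Phi$ has nonreal roots. By Lemma 3, it suffices to prove $R\le\kappa_1$ at the endpoints of $\mathcal I$.

At an endpoint with $e=0$ or $a=0$, we have $R\le\kappa_0$. At any other endpoint, all roots of $\Phi$ are real. For $e<2$ this follows from the maximality of $\mathcal I$. For $e=2$ it holds because $G$ has the two distinct positive zeros $p$ and $a+\omega$.

At such an endpoint, the conjugate pair has merged into a real double root $z$. It is positive, because $\Phi(0)\ne0$ and the negative root is simple. The remaining positive root is $y=\sigma/p$. Put $c=\sigma/z$, and rescale so that $c=1+\alpha$ and $z=1-\alpha$ with $|\alpha|<1$. Since $G(c)=G'(c)=0$, (13) gives

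$$\sigma=1-\alpha^2,\qquad \omega=\sqrt3,\qquad a=1+\frac{\alpha^2}{1+\alpha}. \tag{14}$$

The roots of $\Phi$ other than $z,z$ have sum $-2z$ and product $-3c^2$. Therefore

$$y=-z+\sqrt{z^2+3c^2}=\alpha-1+2\sqrt{1+\alpha+\alpha^2}, \tag{15}$$

and $R=W(\sigma)\,y/\sigma=h(\alpha)$.

If $\alpha\ge0$, then $R\le\kappa_1$. If $\alpha<0$, then $c<z$ and so $y<z$. In that case $\sigma/y$ is the largest zero of $G$, and (i) gives $R\le1+\sqrt3<\kappa_1$. ∎

**Theorem 4.** *Let $n=1$, with the OL NE selected as in Definition 1. For every drift, every $N\ge2$ and all weights,*

$$\chi\le\kappa_1.$$

*The constant is best possible, already for $N=2$.*

*Proof.* By Theorem 3, we may assume $a>0$. For each $k\in\mathcal N$, Lemma 2(ii) gives an FB NE $p^{(k)}$ with $p^{(k)}_k\ge p_k^+$. Put

$$\theta_k=\sigma_k/\bar\sigma,\qquad \tilde p_i=\sum_k\theta_kp_i^{(k)}.$$

Then $\tilde p_i\ge\theta_ip_i^+$, and Lemma 2(i) gives $\tilde p_i\ge p_i^-$. In either case of Lemma 4, it follows that $W(\sigma_i)\le\kappa_1\tilde p_i$. Hence

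$$\sum_i\mu_iJ_i^{OL}\le\kappa_1\sum_k\theta_k\sum_i\mu_ip_i^{(k)}\le\kappa_1\max_{\text{FB NE}}\sum_i\mu_ip_i.$$

For sharpness, let $\alpha\in(0,1)$ maximize $h$. Take $\sigma_1=\sigma$, $\omega$ and $a$ from (14). Then

$$\sigma_2=\omega^2-a^2-\sigma_1=1-\frac{\alpha^2}{(1+\alpha)^2}>0,$$

so these data define a two-player game. The function $G_{\sigma_1}$ has a double zero at $1+\alpha$ and a smaller simple zero $p_*=\sigma_1/y$, with $y$ as in (15). Thus $G_{\sigma_1}\le0$ on $[p_*,\infty)$.

Now lower $a$ by a small $\varepsilon>0$, and adjust $\sigma_2$ so that $\sigma_1$ and $\omega$ stay fixed. By (7), $G_{\sigma_1}(p)$ decreases by $8\varepsilon p$. By Lemma 2(i), every FB NE of the new game has $p_1<p_*$. Letting $\mu_1\to1$ and then $\varepsilon\to0$ gives $\sup\chi\ge h(\alpha)=\kappa_1$. ∎

A positive lower bound survives only for moderate drift.

**Proposition 1.** *Let $n=1$. If $0<a<\sqrt{2\bar\sigma}$, then*

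$$\chi>\frac{\sqrt{\bar\sigma+a^2/2}-a}{2\omega}>0.$$

*For given $a$ and $\bar\sigma$ with $a>\sqrt{2\bar\sigma}$, the infimum of $\chi$ over $N$, $(\sigma_i)$ and $\mu$ is zero.*

*Proof.* Take an FB NE, and put $p=p_i$ and $y=\sigma_i/p_i$, so that $2\lambda=p+y$. Summing (3) gives $2\lambda(\lambda+a)\ge\bar\sigma+p^2$. Therefore

$$\bar\sigma\le\tfrac12y^2+ay+p(y+a)-\tfrac12p^2\le(y+a)^2-\tfrac12a^2.$$

The first claim follows, since $J_i^{OL}/p_i>y/(2\omega)$ by (10).

For the second claim, scale so that $\bar\sigma=1$ and $a>\sqrt2$. Let $\sigma_1=\varepsilon<\frac12$ and $\sigma_j=(1-\varepsilon)/(N-1)$ for $j\ge2$. Define

$$\phi(\lambda)=\sqrt{\lambda^2-\varepsilon}+\sum_{j\ge2}\Big(\lambda-\sqrt{\lambda^2-\sigma_j}\Big).$$

Uniformly in $\varepsilon$, we have $\phi(1/\sqrt2)\le\sqrt2+O(1/N)$. Also $\phi(\lambda)\to\infty$ as $\lambda\to\infty$. So, for a fixed large $N$, the equation $\phi(\lambda)=a$ has a solution $\lambda\ge1/\sqrt2$. It gives an FB NE with $p_1=\lambda+\sqrt{\lambda^2-\varepsilon}\ge1/\sqrt2$, whereas $J_1^{OL}=O(\varepsilon)$. Let $\mu_1\to1$ and $\varepsilon\to0$. ∎

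### 5.3 Games with a Vector State

The lower bound extends to every dimension, even though the matrices in (3) need not commute.

**Theorem 5.** *Consider the game (1) with any $n\ge1$, any $N\ge2$ and $A=A^T\preceq0$. Each bound below holds for $J_i^{OL}/J_i^{FB}$, for every player and every FB NE, and hence for $\chi$.*

*(i) If $A$ is a multiple of the identity, then $\chi>\sqrt2/2$. As a bound for all $N$, this is best possible in each dimension.*

*(ii) In general, $\chi>\sqrt2/4$.*

*(iii) If $Q_i\preceq\delta\bar Q$ for all $i$, then $\chi>(1-n\delta)/2$.*

*Proof.* Fix an FB NE and a player $i$. Write

$$D=-A,\quad Q=Q_i,\quad F=K_i,\quad H=K-F,\quad M=2\Lambda-F=\Lambda+H+D\succ0.$$

By (3), $Q=\frac12(MF+FM)$ and $Q+F^2=\Lambda F+F\Lambda$. Hence

$$J_i^{FB}=\operatorname{tr}F=\operatorname{tr}M^{-1}Q=\tfrac12\operatorname{tr}\Lambda^{-1}(Q+F^2). \tag{16}$$

By (4), $\Omega^2\preceq\Lambda^2+H^2+FH+HF$. Expanding $(\Lambda+H)^2$ and using $\Lambda=D+H+F$ in the cross terms, we obtain

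$$(\Lambda+H)^2-\Omega^2\succeq DH+HD+2H^2. \tag{17}$$

(i) Let $D=dI$ with $d\ge0$. Then $K=\Lambda-dI$, so $K^2\preceq\Lambda^2$. By (4), $\Omega^2\prec2\Lambda^2$, and therefore

$$\Omega^{-1}\succ\Lambda^{-1}/\sqrt2. \tag{18}$$

This compares the state terms of (9) and (16). We now compare the control terms.

The right side of (17) is positive semidefinite. Thus $\Omega^2\preceq(\Lambda+H)^2$, and so $\Omega\preceq\Lambda+H$. Together these give $(\Omega+dI)^2\preceq M^2$.

Put $U=\Omega^{-1}$ and $V=(\Omega+dI)^{-2}$. Since $P_i=Q(\Omega+dI)^{-1}$, we have $\operatorname{tr}\Omega^{-1}P_i^TP_i=\operatorname{tr}UVQ^2$. In an eigenbasis of $\Omega$, the matrices $U$ and $V$ are diagonal with similarly ordered entries. Hence

$$\operatorname{tr}UVQ^2-\operatorname{tr}UQVQ=\tfrac12\sum_{k,l}(U_{kk}-U_{ll})(V_{kk}-V_{ll})\,Q_{kl}^2\ge0.$$

Using $V\succeq M^{-2}$ and (18), we conclude that

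$$\operatorname{tr}\Omega^{-1}P_i^TP_i\ge\tfrac1{\sqrt2}\operatorname{tr}\Lambda^{-1}QM^{-2}Q. \tag{19}$$

Consider the inner product $\langle X,Y\rangle=\operatorname{tr}\Lambda^{-1}X^TY$. Both $M\Lambda^{-1}F$ and $F\Lambda^{-1}M$ equal $2F-F\Lambda^{-1}F$. Therefore

$$\langle F,M^{-1}Q\rangle=\tfrac12\operatorname{tr}\Lambda^{-1}F^2+\tfrac12\operatorname{tr}\big(M\Lambda^{-1}F\,M^{-1}F\big)=\langle F,F\rangle.$$

The Cauchy–Schwarz inequality now gives $\operatorname{tr}\Lambda^{-1}QM^{-2}Q\ge\operatorname{tr}\Lambda^{-1}F^2$. Combining this with (9), (16), (18) and (19),

$$J_i^{OL}>\frac1{2\sqrt2}\operatorname{tr}\Lambda^{-1}(Q+F^2)=\frac{J_i^{FB}}{\sqrt2}.$$

For sharpness, take $A=0$ and $Q_i=I$. Then $K_i=I/\sqrt{2N-1}$ is an FB NE. Its cost ratio is $\sqrt{2-1/N}\,(N+1)/(2N)$, which tends to $\sqrt2/2$.

(ii) The right side of (17) equals $2(H+D/2)^2-D^2/2$, and $D^2\preceq\Omega^2$. Thus $(\Lambda+H)^2\succeq\Omega^2/2$, and $M\succeq\Lambda+H\succeq\Omega/\sqrt2$. By (16) and (9),

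$$J_i^{FB}\le\sqrt2\,\operatorname{tr}\Omega^{-1}Q_i<2\sqrt2\,J_i^{OL}. \tag{20}$$

(iii) By (ii), we may assume $2n\delta<1$. Summing (3) gives $\Lambda K+K\Lambda\succeq\bar Q\succ0$. With (4), this yields $\Omega^2\preceq(\Lambda+K)^2$, so $\Omega\preceq\Lambda+K\preceq2\Lambda$. It also yields

$$\operatorname{tr}\Lambda^{-1}\bar Q\Lambda^{-1}\le2\operatorname{tr}\Lambda^{-1}K\le2n,$$

so $Q\preceq2n\delta\Lambda^2$. Consequently,

$$(\Lambda-F)^2=\Lambda^2-Q\succeq(1-2n\delta)\Lambda^2.$$

Since $\Lambda-F=D+H\succ0$, taking square roots gives $\Lambda-F\succeq(1-2n\delta)\Lambda$. Hence $M\succeq2(1-n\delta)\Lambda\succeq(1-n\delta)\Omega$. By (16) and (9), $(1-n\delta)J_i^{FB}\le\operatorname{tr}\Omega^{-1}Q<2J_i^{OL}$. ∎

## 6 Applications and Illustrations

### 6.1 Flow Control on One Link

In the flow control model of [1], as used in [4], $x$ is the deviation of a queue from its target and $u_i$ is the excess rate of user $i$. Thus $\dot x=\sum_iu_i$. For identical users, OL play is cheaper than FB play [4].

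Theorem 3 covers arbitrary users. If queue measurements are withdrawn from everyone, no user's cost rises by as much as $1.64\%$. The worst case is the lighter of two users with $\sigma_1/\sigma_2=p_0(2-p_0)/(1-p_0^2)\approx0.149$. For the design requirement $\chi\le\bar\chi$ considered in [4], every game meets a target $\bar\chi\ge\kappa_0$, and no $N$-user game meets a target $\bar\chi\le\ell_N$.

### 6.2 Flow Control on Two Links

With two queues, the upper bound fails even when all users are of comparable size.

**Proposition 2.** *Let $n=2$ and $A=0$. For every $N\ge2$ and all weights, $\chi$ is unbounded over games with $\frac1{2N}\bar Q\preceq Q_i\preceq\frac3{2N}\bar Q$.*

*Proof.* Choose $\tau_i$ with $\frac12\le|\tau_i|\le1$ and $\sum_i\tau_i=0$, and let

$$Q_i=\frac1N\begin{pmatrix}1&\tau_i\varepsilon/2\\ \tau_i\varepsilon/2&\varepsilon^2\end{pmatrix}.$$

Then $\Omega=\operatorname{diag}(1,\varepsilon)$, and the stated bounds on $Q_i$ hold. The $(1,2)$ entry of $P_i=Q_i\Omega^{-1}$ is $\tau_i/(2N)$, so (9) gives $J_i^{OL}\ge1/(32N^2\varepsilon)$. By (20), every FB NE has $J_i^{FB}\le\sqrt2(1+\varepsilon)/N$. Let $\varepsilon\to0$. ∎

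In this example, OL users push the first queue in opposite directions for as long as the slow second queue is away from its target. Our last example shows that the constant $1/2$ in Theorem 5(iii) cannot be raised.

**Proposition 3.** *Let $n=2$ and $\eta>0$. There are $A\prec0$ and $C>0$ such that, for all large $N$, some game with $Q_i\preceq(C/N)\bar Q$ has $\chi<\frac12+\eta$ for suitable weights.*

*Proof.* For $0<s<1$ and $0<z<2s$, let

$$\Lambda=\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix},\qquad K=\begin{pmatrix}s&z\varepsilon\\ z\varepsilon&s\varepsilon\end{pmatrix}.$$

For small $\varepsilon>0$, we have $A:=K-\Lambda\prec0$ and $S:=\Lambda K+K\Lambda\succ0$. Given $Y\succ0$, let $F$ solve $\Lambda F+F\Lambda=Y$. Set $K_1=F/N$ and $K_j=(K-K_1)/(N-1)$ for $j\ge2$, and define the $Q_i$ by (3).

As $N\to\infty$, we have $NQ_1\to Y$, $NQ_j\to S$ for $j\ge2$, and $\bar Q\to S$. So, for large $N$, we have $0\prec Q_i\preceq(C/N)\bar Q$, and $(K_i)$ is an FB NE. Moreover $P_1=O(1/N)$, and $\Omega\to\Omega_\infty$, where

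$$\Omega_\infty^2=\Lambda^2+K^2=\begin{pmatrix}1+s^2+z^2\varepsilon^2&sz\varepsilon(1+\varepsilon)\\ sz\varepsilon(1+\varepsilon)&\varepsilon^2(1+s^2+z^2)\end{pmatrix}.$$

At this equilibrium, $J_1^{OL}/J_1^{FB}\to\operatorname{tr}(\Omega_\infty^{-1}Y)/\operatorname{tr}(\Lambda^{-1}Y)$. Letting $Y\to\operatorname{diag}(0,1)$ and then $\varepsilon\to0$, this limit becomes

$$\lim_{\varepsilon\to0}\frac{\varepsilon\,(\Omega_\infty)_{11}}{\det\Omega_\infty}=\sqrt{\frac{1+s^2}{(1+s^2)^2+z^2}}.$$

The right side tends to $1/2$ as $(s,z)\to(1,2)$. Choose $(s,z)$, $\varepsilon$ and $Y$ in that order, take $N$ large, and take $\mu_1$ close to one. Any further FB NE can only decrease $\chi$. ∎

The same example shows why costs are averaged over the initial state. Since $\Omega_\infty$ is not diagonal, it has an eigenvector $v$ with both entries nonzero. Fix $x_0\perp v$, $x_0\ne0$, and let $N\to\infty$ and then $Y\to vv^T$. The OL value of $NL_1$ tends to zero, while its FB value tends to $\int_0^\infty(v^Te^{-\Lambda t}x_0)^2dt>0$. So no positive lower bound holds for every individual initial state.

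## 7 Conclusion

For scalar LQ DGs, we have found the best upper bounds on the price of information: $\kappa_0$ for nonpositive drift, and $\kappa_1$ for arbitrary drift when the OL NE with a feedback synthesis is selected. For nonpositive drift we have also found the best lower bound for each $N\ge3$. For the vector games (1) with $A\preceq0$, we have obtained lower bounds that do not depend on the dimension, and have shown that no upper bound exists.

Two constants remain undetermined. One is the best scalar lower bound for $N=2$. The other is the best constant in Theorem 5(ii), which lies between $\sqrt2/4$ and $1/2$. Games with nonsymmetric drift or non-proportional input matrices are not covered by our arguments, and are a natural next step.

## References

1. E. Altman and T. Başar, Multiuser rate-based flow control, *IEEE Trans. Commun.* 46 (1998), 940–949.
2. T. Başar and Y.-C. Ho, Informational properties of the Nash solutions of two stochastic nonzero-sum games, *J. Econ. Theory* 7 (1974), 370–387.
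3. T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1999.
4. T. Başar and Q. Zhu, Prices of anarchy, information, and cooperation in differential games, *Dyn. Games Appl.* 1 (2011), 50–73; arXiv:1103.2579.
5. R. Bhatia, *Matrix Analysis*, Springer, 1997.
6. C. Cavalagli, A. Bemporad and M. Zanon, Characterization and computation of feedback Nash equilibria in scalar discounted N-player linear quadratic games, arXiv:2606.13087, 2026.
7. C.-Y. Chiu, J. Li, M. Bhatt and N. Mehr, To what extent do open-loop and feedback Nash equilibria diverge in general-sum linear quadratic dynamic games?, *IEEE Control Syst. Lett.* 8 (2024).
8. M. Cirant, J. Jackson and D. F. Redaelli, A non-asymptotic approach to monotone stochastic differential games with many players, arXiv:2505.01526, 2025.
9. J. C. Engwerda, On the open-loop Nash equilibrium in LQ-games, *J. Econ. Dyn. Control* 22 (1998), 729–762.
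10. J. C. Engwerda, Feedback Nash equilibria in the scalar infinite horizon LQ-game, *Automatica* 36 (2000), 135–139.
11. J. C. Engwerda, *LQ Dynamic Optimization and Differential Games*, Wiley, 2005.
12. J. C. Engwerda, Properties of feedback Nash equilibria in scalar LQ differential games, *Automatica* 69 (2016), 364–374.
13. C. Fershtman and S. Nitzan, Dynamic voluntary provision of public goods, *Eur. Econ. Rev.* 35 (1991), 1057–1067.
14. B. Nortmann, M. Sassano and T. Mylvaganam, Feedback Nash equilibria for scalar N-player linear quadratic dynamic games, *Automatica* 174 (2025), 112133.
15. Q. Zhu and T. Başar, Price of anarchy and price of information in N-person linear-quadratic differential games, *Proc. American Control Conference*, 2010.
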